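\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ent}{Ent}

\title[Equivalence of Bergman determinantal point processes]{Equivalence and singularity of Bergman determinantal point processes with regular weights on strongly pseudoconvex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Omega\subset\CC^n$ be a smoothly bounded strongly pseudoconvex domain. Call a weight $e^{-\phi}$ regular if it is a power, with exponent greater than $-1$, of a defining function, times a positive smooth function on $\overline\Omega$. We show that the determinantal point processes of the Bergman spaces with two regular weights $e^{-\phi}$, $e^{-\psi}$ have equivalent laws if $dd^c(\psi-\phi)$ is square integrable for the Bergman metric, and mutually singular laws otherwise. In particular, if $\phi\in C^\infty(\overline\Omega)$ is strictly plurisubharmonic, one sample of the process with weight $e^{-k\phi}$ determines $k$ exactly when $n\geq2$. On the ball of $\CC^2$ we obtain two equivalent processes whose projections do not differ by a Hilbert--Schmidt operator in any gauge.
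\end{abstract}

\maketitle

\section{Introduction}
In \cite{Eum24}, Eum computed the limit as $k\to\infty$ of the scaled cumulant generating functions of the determinantal point processes (DPPs) $\Lambda_k$ attached to the weighted Bergman spaces $H(k\phi)$ of a bounded pseudoconvex domain $\Omega\subset\CC^n$. A large deviation principle followed in \cite{Eum26}. On a compact manifold one can recover $k$ from a sample by counting its points. Here the spaces have infinite dimension and counting is of no use. Does a single sample determine $k$? More generally, what does it determine about the weight?

More precisely, let $\PP_\phi$ be the law of the DPP attached to $H(\phi)$. We ask when $\PP_\phi$ and $\PP_\psi$ are equivalent (mutually absolutely continuous), and when they are mutually singular. For $u\in C_c(\Omega)$, the Fredholm determinant studied in \cite{Eum24} is the normalizing constant in
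\[
\frac{d\PP_{\phi+u}}{d\PP_\phi}(\Lambda)=\frac{e^{-\langle u,\Lambda\rangle}}{\EE_\phi\left[e^{-\langle u,\Lambda\rangle}\right]},
\]
see \cite{Buf12}. So the answer depends only on the behavior of the weights at the boundary.

In this note we give the answer when $\Omega$ is smoothly bounded and strongly pseudoconvex and the weights are regular (Definition \ref{regular}). This class contains all of $C^\infty(\overline\Omega)$, and no plurisubharmonicity is required. Let $\omega$ be the Bergman metric, or any comparable metric. We prove in Theorem \ref{main} that $\PP_\phi$ and $\PP_\psi$ are equivalent if
\begin{equation}\label{crit}
\int_\Omega\left|dd^c(\psi-\phi)\right|_\omega^2\,\omega^n<\infty,
\end{equation}
and mutually singular otherwise.

For $\phi,\psi\in C^\infty(\overline\Omega)$ the criterion takes three different forms (Corollary \ref{jets}). If $n=1$, it always holds. If $n=2$, it says that the complex Hessians of $\phi$ and $\psi$ agree on the complex tangent lines of $\partial\Omega$, which puts no restriction on the boundary values. If $n\geq3$, it says that the jets of $\phi$ and $\psi$ of order $\lfloor n/2\rfloor$ along $\partial\Omega$ agree modulo local pluriharmonic functions. For strictly plurisubharmonic $\phi\in C^\infty(\overline\Omega)$, it follows that a sample determines $k$ if and only if $n\geq2$ (Corollary \ref{k}).

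Olshanski \cite{Ols11} asked how to decide equivalence of two DPPs from their kernels. In \cite{Ols20} he did so for certain discrete processes, using the Hilbert--Schmidt criterion for fermion quasifree states. For Bergman kernels, equivalence with the Palm measures was proved on the disc in \cite{HS13,BQ17} and in all dimensions by Bufetov--Fan--Qiu \cite{BFQ18}; these are perturbations of finite rank. Changes of weight without compact support can be treated by the regularized multiplicative functionals of \cite{Buf18,BQ17}, which require a linear statistic of finite variance. Our equivalence statement for $n=1$ is close to that work. In dimension two something different happens: two equivalent processes on the ball can have projections that are not Hilbert--Schmidt perturbations of each other in any gauge (Theorem \ref{notHS}).

To prove equivalence we reveal the points one at a time, in random order, and estimate the relative entropy along the way. The conditional processes that occur are those of Claeys--Glesner \cite{CG23}. Their kernels form a martingale, as in Bufetov--Qiu--Shamov \cite{BQS21}, and we identify them by the Toeplitz operator computation of \cite{Eng08,Eum24}. As in \cite{BFQ18}, we use that the conditional spaces are modules over $H^\infty(\Omega)$. The main new step is Proposition \ref{moment}, which shows that the conditional kernels keep their off-diagonal decay on average, uniformly in time.

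\section{Determinantal point process}
Let $d\lambda$ be Lebesgue measure. A DPP with kernel $K$ with respect to a measure $\sigma$ is a simple point process whose correlation functions with respect to $\sigma$ are
\[
\rho_m(x_1,\dots,x_m)=\det[K(x_i,x_j)]_{i,j\leq m}.
\]
All our kernels are Hermitian and positive semidefinite; see \cite{Sos00,ST03} for background. Suppose that the operator $\mathcal K$ with kernel $K$ is of trace class and $\|\mathcal K\|<1$. Then the process is finite, and by Macchi's formula \cite{Mac75,ST03} the density of the event that it equals $\{x_1,\dots,x_m\}$ is
\begin{equation}\label{macchi}
\det(I-\mathcal K)\det[L(x_i,x_j)]_{i,j\leq m},
\end{equation}
where $L$ is the kernel of $\mathcal K(I-\mathcal K)^{-1}$.

Singularity will come from the following second moment test.

\begin{lemma}\label{test}
Let $\PP,\PP'$ be DPPs on $\Omega$ with continuous kernels $\Pi,\Pi'$ with respect to $\lambda$. Let $Q_j$ be disjoint Borel sets such that $\int_{Q_j}(\Pi(x,x)+\Pi'(x,x))\,d\lambda$ is bounded in $j$. If
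\[
\sum_j\Big(\iint_{Q_j\times Q_j}\big||\Pi|^2-|\Pi'|^2\big|\,d\lambda\, d\lambda\Big)^2=\infty,
\]
then $\PP$ and $\PP'$ are mutually singular.
\end{lemma}
\begin{proof}
Since $|\Pi|^2=\rho_1\otimes\rho_1-\rho_2$, we have $\sum_j\|\rho_m-\rho_m'\|_{L^1(Q_j^m)}^2=\infty$ for $m=1$ or $m=2$. After exchanging the two laws if necessary, the numbers $a_j=\int_{Q_j^m}(\rho_m-\rho'_m)_+$ satisfy $\sum a_j^2=\infty$. Let $F_j$ count the ordered $m$-tuples of distinct points of the process in $Q_j^m\cap\{\rho_m>\rho'_m\}$, so that $\EE F_j-\EE'F_j=a_j$.

Fischer's determinant inequality gives $\rho_{l+l'}\leq\rho_l\otimes\rho_{l'}$. Hence, under either law, the $F_j$ have bounded second moments and nonpositive covariances. The two means of $\sum_{j\leq N}a_jF_j$ therefore differ by $A_N=\sum_{j\le N}a_j^2\to\infty$, while both variances are $O(A_N)$. By Chebyshev's inequality the total variation distance between the laws is $1$.
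\end{proof}

We also need some standard facts on jump processes; see \cite[Chapter 7]{DV03}. The \emph{growth process with rates} $q_t(X,x)$ is the Markov process $(X_t)_{t\geq0}$ of finite subsets of $\Omega$, with $X_0=\emptyset$, in which $x$ is added to $X$ at rate $q_t(X,x)d\lambda(x)$. We assume that for each $T$ the total rate $\int q_t(X,x)d\lambda(x)$ is bounded in $X$ and $t\leq T$. The process is characterized by the density
\begin{equation}\label{dens}
\prod_{i}q_{t_i}(X_{t_i-},x_i)\,\exp\Big(-\int_0^T\!\!\int_\Omega q_t(X_t,x)\,d\lambda(x)\,dt\Big)
\end{equation}
of the points $x_i$ added up to time $T$ and their arrival times $t_i$.

If $F_t(X)$ is bounded and Lipschitz in $t\in[0,T]$, uniformly in $X$, then Dynkin's formula reads
\begin{equation}\label{dynkin}
\begin{gathered}
\EE F_T(X_T)=F_0(\emptyset)+\int_0^T\EE\,(\mathcal LF)_t(X_t)\,dt,\\
(\mathcal LF)_t(X)=\partial_tF_t(X)+\int_\Omega\big(F_t(X\cup x)-F_t(X)\big)q_t(X,x)\,d\lambda(x).
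\end{gathered}
\end{equation}
Let $q'=sq$ be other rates, with $\log s$ bounded. By (\ref{dens}), the relative entropy of the first path law on $[0,T]$ with respect to the second is
\begin{equation}\label{ent}
\int_0^T\EE\int_\Omega(s-1-\log s)\,q_t(X_t,x)\,d\lambda(x)\,dt.
\end{equation}

\section{Weighted Bergman space}
Throughout, $\Omega\subset\CC^n$ is a smoothly bounded strongly pseudoconvex domain. Fix a smooth defining function $r$ such that $0<r<1$ in $\Omega$ and $-r$ is strictly plurisubharmonic near $\overline\Omega$. Put $d^c=i(\overline\partial-\partial)$ and
\begin{equation}\label{omega}
\omega=-dd^c\log r=\frac{-dd^cr}{r}+\frac{dr\wedge d^cr}{r^2}.
\end{equation}
This metric is comparable to the Bergman metric, and $\omega^n\asymp r^{-n-1}d\lambda$. The constants in $\lesssim$ and $\asymp$ depend only on the domain and the weights.

\begin{definition}\label{regular}
A weight $\phi$ is \emph{regular of exponent} $\alpha>-1$ if $\phi+\alpha\log r\in C^\infty(\overline\Omega)$.
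\end{definition}

Let $H(\phi)$ be the space of holomorphic functions in $L^2(e^{-\phi}d\lambda)$ and $K_\phi$ its reproducing kernel. We write $\PP_\phi$ for the law of the DPP with kernel $K_\phi$ with respect to $e^{-\phi}d\lambda$. With respect to $\lambda$, it has the projection kernel
\[
\Pi_\phi(x,y)=K_\phi(x,y)e^{-\phi(x)/2-\phi(y)/2}.
\]

For $x,y\in\overline\Omega$ let $\beta(x,y)=|\partial r(x)\cdot(y-x)|+|y-x|^2$ be the usual nonisotropic quasi-distance. We will need an exact triangle inequality, so we define
\[
\delta(y,z)=\sup_{x\in\overline\Omega}\big|\beta(x,y)^{1/2}-\beta(x,z)^{1/2}\big|.
\]

\begin{lemma}\label{metric}
The function $\delta$ is a metric on $\overline\Omega$, and $\delta\asymp\beta^{1/2}$. For each $\zeta\in\partial\Omega$ there is $f_\zeta\in H^\infty(\Omega)$ with $\re f_\zeta\asymp\delta(\zeta,\cdot)$, uniformly in $\zeta$.
\end{lemma}
\begin{proof}
The triangle inequality is clear, and taking $x=y$ gives $\delta\geq\beta^{1/2}$. Let $a,b,c$ be the square roots of $\beta(x,y),\beta(x,z),\beta(y,z)$. Since $\partial r$ is Lipschitz,
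\[
|a^2-b^2|\leq|\partial r(y)\cdot(z-y)|+C|y-z|\big(|y-x|+|z-x|\big)\leq c^2+Cc(a+b).
\]
If $a+b\geq c$, dividing by $a+b$ gives $|a-b|\lesssim c$. If $a+b<c$, this is trivial.

For $f_\zeta$ we use the classical construction of peak functions \cite{Ran86}. Let
\[
S(y)=2\partial r(\zeta)\cdot(y-\zeta)+\sum_{j,l} \partial_j\partial_lr(\zeta)(y_j-\zeta_j)(y_l-\zeta_l).
\]
For $y\in\overline\Omega$ in a ball of fixed radius around $\zeta$, we have $\re S\gtrsim|y-\zeta|^2$, and hence $|S|\asymp\delta(\zeta,y)^2$. Let $0\le\chi\le1$ be a cutoff function supported in this ball and equal to $1$ on the ball of half the radius. The form $S^{-1}\overline\partial\chi$ is smooth, closed and uniformly bounded on $\overline\Omega$. By the sup-norm estimate for $\overline\partial$ on strongly pseudoconvex domains \cite{Ran86}, it equals $\overline\partial g$ with $|g|\leq C$. Then $G=\chi/S-g+C+1$ is holomorphic, $\re G\geq1$ and $|G|\asymp\delta(\zeta,\cdot)^{-2}$. The function $f_\zeta=G^{-1/2}$ satisfies $|\arg f_\zeta|\leq\pi/4$, so it has the required property.
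\end{proof}

Put $D(x,y)=r(x)+r(y)+\delta(x,y)^2$. We use the following kernel estimate.

\begin{theorem}[\cite{Fef74,BS76} for $\phi=0$, \cite{Eng08} in general]\label{kernel}
Let $\phi$ be regular of exponent $\alpha$. Then $|K_\phi|\lesssim D^{-n-1-\alpha}$ on $\Omega\times\Omega$, and $|K_\phi|\asymp D^{-n-1-\alpha}$ where $D$ is sufficiently small.
\end{theorem}

This is the leading term of the expansion proved there: $K_\phi(x,y)$ equals $a(x,y)r(x,y)^{-n-1-\alpha}$ plus a term of at most logarithmic growth. Here $a$ is smooth on $\overline\Omega\times\overline\Omega$ and nonzero on the boundary diagonal, and $r(x,y)$ is an almost sesqui-holomorphic extension of $r$ with $|r(x,y)|\asymp D(x,y)$.

\begin{lemma}\label{M0}
If $\phi$ is regular, then $\iint\delta^{2n+2}|\Pi_\phi|^2\,d\lambda\,d\lambda<\infty$.
\end{lemma}
\begin{proof}
Let $d\mu=e^{-\phi}d\lambda$. For $y$ near $\partial\Omega$, use $r(z)$, $\im\partial r(y)\cdot(z-y)$ and $2n-2$ complex tangential real coordinates near $y$. This gives $\mu\{z:D(y,z)\leq s\}\lesssim s^{n+1+\alpha}$. Since $\mu\{r\leq s\}\lesssim s^{1+\alpha}$, we get $(\mu\otimes\mu)\{D\leq s\}\lesssim s^{n+2+2\alpha}$. By Theorem \ref{kernel}, $\delta^{2n+2}|K_\phi|^2\lesssim D^{-n-1-2\alpha}$. So the region $s/2<D\leq s$ contributes $O(s)$, and we sum over dyadic $s$.
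\end{proof}

Next we rescale near the boundary. At $\zeta\in\partial\Omega$ take unitary affine coordinates $w=(w',w_n)$ centered at $\zeta$, with the positive $\re w_n$-axis as inner normal. Locally they can be chosen to depend continuously on $\zeta$. We have $\delta(\zeta,w)\asymp|w'|+|w_n|^{1/2}$. Let $A=A_{\zeta,\epsilon}$ send $w$ to the point with coordinates $(\epsilon w',\epsilon^2w_n)$.

As $\epsilon\to0$, the function $\epsilon^{-2}r\circ A$ converges in $C^2_{\rm loc}$, uniformly in $\zeta$, to $c_\zeta\re w_n-p_\zeta(w')$. Here $c_\zeta>0$ and $p_\zeta$ is a strictly plurisubharmonic real quadratic form. So there is a ball $B$ centered at $(0,1)$ such that, for small $\epsilon$, the \emph{cell} $Q=A(B)$ lies in $\Omega$, the metric $A^*\omega$ is uniformly comparable to the Euclidean metric on $B$, and
\begin{equation}\label{cell}
r\asymp\delta(\zeta,\cdot)^2\asymp\epsilon^2\ \text{ on }Q,\qquad\lambda(Q)\asymp\epsilon^{2n+2},\qquad|\Pi_\phi|\asymp\epsilon^{-2n-2}\ \text{ on }Q\times Q.
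\end{equation}
The last estimate holds for every regular $\phi$, by Theorem \ref{kernel}.

A $\delta$-ball of radius $\epsilon$ in $\partial\Omega$ has area $O(\epsilon^{2n})$. Hence a nonempty open set $V\subset\partial\Omega$ contains at least $c\epsilon^{-2n}$ points at mutual distance at least $C\epsilon$, and for large $C$ their cells are disjoint. Let $\epsilon$ run through a sufficiently sparse geometric sequence. We obtain disjoint cells $Q_j=A_{\zeta_j,\epsilon_j}(B)$ with
\begin{equation}\label{many}
\zeta_j\in V,\qquad \sum_j\epsilon_j^{2n}=\infty,
\end{equation}
and with $\sup_j\epsilon_j$ as small as we wish.

\begin{proposition}\label{alt}
Let $\phi,\psi$ be regular and $u=\psi-\phi$.
\begin{enumerate}
\item[(a)] If (\ref{crit}) holds, then $u\in C^\infty(\overline\Omega)$, and for every $\zeta\in\partial\Omega$ there is a real pluriharmonic polynomial $h_\zeta$ with $|u-h_\zeta|\lesssim\delta(\zeta,\cdot)^{n+1}$ on $\Omega$, uniformly in $\zeta$.
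\item[(b)] If (\ref{crit}) fails, there are disjoint cells $Q_j$ with $\sum\epsilon_j^{2n}=\infty$ such that $\|u\circ A_{\zeta_j,\epsilon_j}-h\|_{L^1(B)}\gtrsim\epsilon_j^n$ for all $j$ and all pluriharmonic $h$ on $B$.
\end{enumerate}
\end{proposition}
\begin{proof}
If the exponents are equal, then $u\in C^\infty(\overline\Omega)$, and we extend it smoothly to $\CC^n$. Taylor's formula in $\epsilon$ gives
\begin{equation}\label{taylor}
u\circ A_{\zeta,\epsilon}=\sum_{m=0}^n\epsilon^mU_{\zeta,m}+O(\epsilon^{n+1})
\end{equation}
in $C^2$ on bounded sets, uniformly in $\zeta$. Here $U_{\zeta,m}$ is a real polynomial, homogeneous of degree $m$ when $w'$ has degree $1$ and $w_n$ has degree $2$. We distinguish two cases, and show that (\ref{crit}) holds in the first and fails in the second.

\emph{Case 1: the exponents are equal and all $U_{\zeta,m}$, $m\le n$, are pluriharmonic.} By (\ref{taylor}), $h_\zeta=\sum_{m\leq n}U_{\zeta,m}$ satisfies the estimate in (a), and $dd^c(u\circ A)=O(\epsilon^{n+1})$ on $B$. Every point near $\partial\Omega$ is the center $A(0,1)$ of a cell. Hence $|dd^cu|_\omega^2\lesssim r^{n+1}$, and (\ref{crit}) holds.

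\emph{Case 2: otherwise.} For $f\in L^1(B)$ let $[f]$ be the supremum of $|\int_Bf\,\partial_j\overline\partial_l\chi\,d\lambda|$ over all $j,l$ and all $\chi\in C_c^\infty(B)$ with $\|\chi\|_{C^2}\leq1$. This seminorm vanishes exactly on pluriharmonic functions. We claim that for $\zeta$ in some nonempty open set $V$ and all small $\epsilon$,
\begin{equation}\label{lower}
[u\circ A_{\zeta,\epsilon}]\gtrsim\epsilon^n.
\end{equation}

If the exponents differ, then $dd^c(u\circ A)$ is a fixed nonzero multiple of $A^*\omega$ plus $O(\epsilon^2)$, so $[u\circ A]\gtrsim1$. If they agree, then $\sum_m[U_{\zeta,m}]$ is positive at some point, and so is bounded below on a neighborhood $V$. A polynomial is pluriharmonic if and only if its homogeneous parts are. Equivalence of norms in finite dimension therefore gives $[\sum_m\epsilon^mU_{\zeta,m}]\asymp\sum_m\epsilon^m[U_{\zeta,m}]\gtrsim\epsilon^n$. Now (\ref{lower}) follows from (\ref{taylor}).

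Take the cells (\ref{many}). Since $[f]\lesssim\|f-h\|_{L^1(B)}$ for pluriharmonic $h$, the conclusion of (b) holds. Since $[f]\lesssim\|dd^cf\|_{L^2(B)}$, we also have $\int_{Q_j}|dd^cu|^2_\omega\,\omega^n\gtrsim\epsilon_j^{2n}$. So (\ref{crit}) fails.
\end{proof}

\section{Main result}
We first describe how the points are revealed. Fix a regular weight $\phi$ and, for $t\geq0$, put
\[
v_t=\max(t+\log r,0)\in C_c(\Omega),\qquad\Omega_t=\{r>e^{-t}\},\qquad d\mu_t=e^{-\phi-v_t}d\lambda.
\]

\begin{definition}\label{reveal}
Let $\Lambda$ have law $\PP_\phi$. Attach to the points $x\in\Lambda$ independent exponential variables $\xi_x$ of mean $1$, and reveal $x$ at time $\xi_x-\log r(x)$. We denote by $X_t$ the finite set of points revealed by time $t$.
\end{definition}

Thus a point $x$ is still hidden at time $t$ with probability $e^{-v_t(x)}$, and $\Lambda=\bigcup_tX_t$.

For a finite set $X\subset\Omega$, let $H_X=\{f\in H(\phi):f|_X=0\}$. Let $K_{t,X}$ be its reproducing kernel for the norm of $L^2(\mu_t)$, which is equivalent to the original norm. Then $K_{t,X}(x,x)\leq e^tK_\phi(x,x)$. Since $H(\phi)$ contains the polynomials, $K_{t,X}(x,x)>0$ for $x\notin X$. Adding such a point gives
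\begin{equation}\label{jump}
K_{t,X\cup x}(y,z)=K_{t,X}(y,z)-\frac{K_{t,X}(y,x)K_{t,X}(x,z)}{K_{t,X}(x,x)}.
\end{equation}
The reproducing property gives
\[
K_{t,X}(y,z)-K_{s,X}(y,z)=\int_\Omega K_{t,X}(y,x)K_{s,X}(x,z)\,(d\mu_s-d\mu_t)(x).
\]
Hence $K_{t,X}(y,z)$ is locally Lipschitz in $t$, uniformly in $X$, and for almost every $t$,
\begin{equation}\label{drift}
\partial_tK_{t,X}(y,z)=\int_{\Omega_t}K_{t,X}(y,x)K_{t,X}(x,z)\,d\mu_t(x).
\end{equation}

\begin{lemma}\label{growth}
$(X_t)$ is the growth process with rates
\[
q_t(X,x)=1_{\Omega_t}(x)\,K_{t,X}(x,x)\,e^{-\phi(x)-v_t(x)}.
\]
\end{lemma}
\begin{proof}
The total rate is bounded for $t\leq T$, because $\Omega_T$ is relatively compact. The pairs (point, arrival time) with time at most $T$ form a DPP on $\Omega\times[0,T]$, with kernel $K_\phi(x,y)$ with respect to $d\sigma=1_{\Omega_t}(x)\,d\mu_t(x)\,dt$. Its operator is $\mathcal K=JJ^*$, where $J:H(\phi)\to L^2(\sigma)$ is given by $Jf(x,t)=f(x)$.

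Let $\mathcal T_t$ be the Toeplitz operator on $H(\phi)$ with symbol $e^{-v_t}$. Since $\int_0^T1_{\Omega_t}e^{-v_t}dt=1-e^{-v_T}$, we have $J^*J=I-\mathcal T_T$. This operator is of trace class, with norm at most $1-e^{-T}$. Therefore $\det(I-\mathcal K)=\det\mathcal T_T$ and $\mathcal K(I-\mathcal K)^{-1}=J\mathcal T_T^{-1}J^*$. The last operator has kernel $K_{\phi+v_T}$, by the identity $\mathcal T_t^{-1}K_\phi(\cdot,y)=K_{\phi+v_t}(\cdot,y)$ of \cite[Proposition 1]{Eng08} and \cite[Lemma 2]{Eum24}. By (\ref{macchi}), the density of the pairs with respect to the powers of $\sigma$ is $G_T(X_T)$, where
\[
G_t(X)=\det\mathcal T_t\cdot\det[K_{\phi+v_t}(x,y)]_{x,y\in X}.
\]

We claim that
\[
G_t(X\cup x)=G_t(X)K_{t,X}(x,x),\qquad\partial_t\log G_t(X)=-\int_\Omega q_t(X,y)\,d\lambda(y).
\]
The first identity is the Schur complement formula. For $X=\emptyset$, the second is Jacobi's formula as used in \cite{Eum24}: $\mathcal T_t^{-1}\partial_t\mathcal T_t$ is the Toeplitz operator on $H(\phi+v_t)$ with symbol $-1_{\Omega_t}$, whose trace is $-\int_{\Omega_t}K_{\phi+v_t}(y,y)\,d\mu_t(y)$. The general case follows by induction on the size of $X$, since (\ref{jump}) and (\ref{drift}) give
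\[
\partial_t\log K_{t,X}(x,x)=\int_\Omega\big(q_t(X,y)-q_t(X\cup x,y)\big)\,d\lambda(y).
\]
Now follow $G_t(X_t)$ from $G_0(\emptyset)=1$ up to time $T$, and multiply by the density of $\sigma$ at each pair. The result is (\ref{dens}).
\end{proof}

For $x\notin X$, define a probability measure and its moments by
\[
d\nu_x(y)=\frac{|K_{t,X}(y,x)|^2}{K_{t,X}(x,x)}\,d\mu_t(y),\qquad m_l(x)=\int_\Omega\delta(x,y)^l\,d\nu_x(y).
\]
We suppress their dependence on $t$ and $X$. Under an expectation they are evaluated at $X=X_t$, and so is $q_t$. The first moment has a deterministic bound.

\begin{lemma}\label{first}
We have $m_1(x)\lesssim r(x)^{1/2}$, uniformly in $t$ and $X$.
\end{lemma}
\begin{proof}
If $f\in H^\infty(\Omega)$, then $fK_{t,X}(\cdot,x)\in H_X$, and the reproducing property gives $\int f\,d\nu_x=f(x)$. Let $\zeta$ be a boundary point nearest to $x$, so that $\delta(\zeta,x)\lesssim r(x)^{1/2}$. By Lemma \ref{metric},
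\[
\int\delta(\zeta,\cdot)\,d\nu_x\lesssim\int\re f_\zeta\,d\nu_x=\re f_\zeta(x)\lesssim r(x)^{1/2}.
\]
The triangle inequality finishes the proof.
\end{proof}

The key point is that this weak bound controls a high moment on average.

\begin{proposition}\label{moment}
We have
\[
\int_0^\infty\EE\int_\Omega\big(r^{n+1}+r^{1/2}m_{2n+1}\big)\,q_t\,d\lambda\,dt<\infty.
\]
\end{proposition}
\begin{proof}
Fix $y,z$ and let $F_t(X)=K_{t,X}(y,z)$. By (\ref{jump}), (\ref{drift}) and Lemma \ref{growth}, the jump term and the time derivative in $\mathcal LF$ cancel. So $\mathcal LF=0$, and consequently
\begin{equation}\label{square}
\begin{aligned}
\mathcal L|F|^2&=\int_\Omega|F_t(X\cup x)-F_t(X)|^2\,q_t(X,x)\,d\lambda(x)\\
&=\int_\Omega\frac{|K_{t,X}(y,x)|^2}{K_{t,X}(x,x)}\,\frac{|K_{t,X}(z,x)|^2}{K_{t,X}(x,x)}\,q_t(X,x)\,d\lambda(x).
\end{aligned}
\end{equation}
From $\mathcal LF=0$ we get $\EE K_{t,X_t}(x,x)=K_\phi(x,x)$. On $\Omega_t$ we have $e^{-v_t}=e^{-t}/r$, so Theorem \ref{kernel} gives
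\begin{equation}\label{b}
b(t):=\EE\int_\Omega r^{n+1}q_t\,d\lambda\lesssim e^{-t}\int_{\Omega_t}\frac{d\lambda}{r}\lesssim(1+t)e^{-t}.
\end{equation}
This handles the first term.

Put $p=2n+2$ and
\begin{align*}
M(t)&=\EE\iint\delta(y,z)^p\,|K_{t,X_t}(y,z)|^2\,d\mu_t(y)\,d\mu_t(z),\\
I(t)&=\EE\int_\Omega r^{1/2}m_{p-1}\,q_t\,d\lambda.
\end{align*}
By Lemma \ref{M0}, $M(0)<\infty$. Apply (\ref{dynkin}) to $|F_t(X)|^2e^{-v_t(y)-v_t(z)}$, using (\ref{square}) and $\partial_tv_t=1_{\Omega_t}$. Move the two terms containing $\partial_tv_t$ to the left, multiply by $\delta(y,z)^pe^{-\phi(y)-\phi(z)}$, and integrate in $y$ and $z$. All terms are nonnegative, so Tonelli's theorem gives
\begin{multline}\label{balance}
M(T)+2\int_0^T\EE\int_\Omega m_p\,q_t\,d\lambda\,dt\\
=M(0)+\int_0^T\EE\int_\Omega\Big(\iint\delta(y,z)^p\,d\nu_x(y)\,d\nu_x(z)\Big)q_t\,d\lambda(x)\,dt.
\end{multline}
Since $\delta$ is bounded and the total rate is locally bounded in time, every term is locally bounded in $T$.

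The triangle inequality and the binomial formula give
\[
\delta(y,z)^p\leq\delta(x,y)^p+\delta(x,z)^p+2^p\big(\delta(x,y)^{p-1}\delta(x,z)+\delta(x,y)\delta(x,z)^{p-1}\big).
\]
So the double integral in (\ref{balance}) is at most $2m_p+2^{p+1}m_1m_{p-1}$. The term $2m_p$ cancels against the left side. By Lemma \ref{first},
\begin{equation}\label{MI}
M(T)\leq M(0)+C\int_0^TI(t)\,dt.
\end{equation}

On the other hand, $m_{p-1}\leq m_p^{1-1/p}$ and $\EE\int m_p\,q_t\,d\lambda\leq M(t)$. As $p/2=n+1$, H\"older's inequality gives
\begin{equation}\label{IM}
I(t)\leq b(t)^{1/p}M(t)^{1-1/p}.
\end{equation}
By (\ref{b}), $b^{1/p}$ is integrable on $[0,\infty)$. Hence the finite number $M^*=\sup_{[0,T]}M$ satisfies $M^*\leq M(0)+C(M^*)^{1-1/p}$, with $C$ independent of $T$. Thus $M$ is bounded on $[0,\infty)$, and $I$ is integrable by (\ref{IM}).
\end{proof}

It remains to compare the rates $q$ and $q'$ that belong to two weights $\phi$ and $\psi$.

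\begin{lemma}\label{compare}
Suppose that $\phi,\psi$ are regular and satisfy (\ref{crit}). For $x\in\Omega_t\setminus X$, the ratio $s=q_t'(X,x)/q_t(X,x)$ satisfies
\[
|\log s|\lesssim r(x)^{(n+1)/2}+m_{n+1}(x),
\]
uniformly in $t$ and $X$. In particular $\log s$ is bounded.
\end{lemma}
\begin{proof}
Let $u=\psi-\phi$, and let $\zeta$ be a boundary point nearest to $x$. Add a constant to the polynomial $h_\zeta$ of Proposition \ref{alt}(a) to get a pluriharmonic polynomial $h=2\re g$, with $g$ holomorphic, such that $\tilde u=u-h$ vanishes at $x$. Then
\begin{equation}\label{rem}
|\tilde u(y)|\lesssim r(x)^{(n+1)/2}+\delta(x,y)^{n+1}\lesssim1.
\end{equation}

Write $K=K_{t,X}$, and let $\tilde K$ be the reproducing kernel of $H_X$ in $L^2(e^{-\tilde u}\mu_t)$. Multiplication by $e^g$ is a bijection of $H_X$ which carries this norm to the norm of $L^2(e^{-u}\mu_t)$. Since $h(x)=u(x)$, it follows that $s=\tilde K(x,x)/K(x,x)$.

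Recall that $\tilde K(x,x)$ is the supremum of $|f(x)|^2/\int|f|^2e^{-\tilde u}d\mu_t$ over nonzero $f\in H_X$. Taking $f=K(\cdot,x)$ gives $s^{-1}\leq\int e^{-\tilde u}d\nu_x$. Conversely, for any $f\in H_X$,
\[
|f(x)|^2=\Big|\int f\,\overline{K(\cdot,x)}\,d\mu_t\Big|^2\leq K(x,x)\int e^{\tilde u}d\nu_x\int|f|^2e^{-\tilde u}d\mu_t,
\]
so $s\leq\int e^{\tilde u}d\nu_x$. Therefore $|\log s|\leq\log\int e^{|\tilde u|}d\nu_x\lesssim\int|\tilde u|\,d\nu_x$, and (\ref{rem}) gives the claim.
\end{proof}

We can now state and prove the criterion.

\begin{theorem}\label{main}
Let $\Omega\subset\CC^n$ be a smoothly bounded strongly pseudoconvex domain, and let $\phi,\psi$ be regular weights. If
\[
\int_\Omega|dd^c(\psi-\phi)|^2_\omega\,\omega^n<\infty,
\]
then $\PP_\phi$ and $\PP_\psi$ are equivalent, and each has finite relative entropy with respect to the other. Otherwise they are mutually singular.
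\end{theorem}
\begin{proof}
Suppose that the integral is finite. By Lemma \ref{compare}, the Cauchy--Schwarz inequality and Lemma \ref{first},
\[
s-1-\log s\lesssim(\log s)^2\lesssim r^{n+1}+m_1m_{2n+1}\lesssim r^{n+1}+r^{1/2}m_{2n+1}.
\]
By (\ref{ent}) and Proposition \ref{moment}, the relative entropy of the two path laws on $[0,T]$ is bounded independently of $T$. The relative entropy on $[0,\infty)$ is the supremum of these numbers, so it is finite. Since $\Lambda$ is a function of the path, $\Ent(\PP_\phi\,|\,\PP_\psi)<\infty$, and in particular $\PP_\phi\ll\PP_\psi$. The hypothesis is symmetric in $\phi$ and $\psi$, so the first assertion follows.

Suppose that the integral is infinite. Put $u=\psi-\phi$ and take the cells $Q_j$ of Proposition \ref{alt}(b). By (\ref{cell}), neither kernel vanishes on $Q_j\times Q_j$. There we have
\[
\log|\Pi_\phi(x,y)|^2-\log|\Pi_\psi(x,y)|^2=u(x)+u(y)+\log\Big|\frac{K_\phi(x,y)}{K_\psi(x,y)}\Big|^2.
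\]
For fixed $y$, the right side is $u(x)$ plus a pluriharmonic function of $x$. Hence the mean of its absolute value over $x\in Q_j$ is at least $c\epsilon_j^n$. Both $|\Pi_\phi|$ and $|\Pi_\psi|$ are comparable to $\lambda(Q_j)^{-1}$ on $Q_j\times Q_j$, so
\[
\iint_{Q_j\times Q_j}\big||\Pi_\phi|^2-|\Pi_\psi|^2\big|\,d\lambda\,d\lambda\gtrsim\epsilon_j^n.
\]
The expected number of points in $Q_j$ is bounded, again by (\ref{cell}). Since $\sum\epsilon_j^{2n}=\infty$, Lemma \ref{test} applies.
\end{proof}

\begin{remark}
The setting of \cite{Eum24} allows any bounded pseudoconvex domain and strictly plurisubharmonic weights that are smooth only in the interior. Our proof uses boundary regularity in Lemma \ref{metric}, Theorem \ref{kernel} and Proposition \ref{alt}, and we make no claim in that generality.
\end{remark}

\section{Consequences}
We keep the assumptions on $\Omega$. By Proposition \ref{alt}(a), regular weights of different exponents always give singular laws. For equal exponents the criterion becomes a condition on jets.

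\begin{corollary}\label{jets}
Let $\phi,\psi$ be regular weights of the same exponent, and $u=\psi-\phi$.
\begin{enumerate}
\item If $n=1$, then $\PP_\phi$ and $\PP_\psi$ are equivalent.
\item If $n=2$, they are equivalent if and only if $\partial\overline\partial u(L,\overline L)=0$ for all $L\in T^{1,0}\partial\Omega$.
\item If $n\geq3$, they are equivalent if and only if each boundary point has a neighborhood $V$ and a function $h\in C^\infty(V\cap\overline\Omega)$, pluriharmonic in $V\cap\Omega$, such that $u-h=O(r^{\lfloor n/2\rfloor+1})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Near a boundary point choose a frame $L_1,\dots,L_{n-1},N$ of $(1,0)$ vector fields with $L_jr=0$ and $Nr=1$. Let $\eta_{TT},\eta_{TN},\eta_{NN}$ be the blocks of $\partial\overline\partial u$ in this frame. By (\ref{omega}),
\begin{equation}\label{blocks}
|dd^cu|_\omega^2\,\omega^n\asymp\big(r^{1-n}|\eta_{TT}|^2+r^{2-n}|\eta_{TN}|^2+r^{3-n}|\eta_{NN}|^2\big)\,d\lambda.
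\end{equation}
The blocks are smooth up to the boundary, and only the last one is present if $n=1$. This proves (1) and (2).

Let $n\geq3$. If $u-h=r^mg$ with $g$ smooth and $m\geq1$, then
\[
\eta_{TT}=mr^{m-1}g\,(\partial\overline\partial r)_{TT}+O(r^m),\qquad\eta_{TN}=O(r^{m-1}),\qquad\eta_{NN}=O(r^{m-2}).
\]
So (\ref{blocks}) is integrable if $2m>n$. If $2m\leq n$, integrability forces $g=0$ on $\partial\Omega$, and we can increase $m$ by one.

It remains to find a pluriharmonic $h$ equal to $u$ on the boundary when (\ref{blocks}) is integrable. In that case $\eta_{TT}=\eta_{TN}=0$ on $\partial\Omega$, which means that the pullback of $dd^cu$ to $\partial\Omega$ vanishes. So locally on $\partial\Omega$ we have $d^cu=dv$ for a real function $v$, and $u+iv$ is a CR function. By Lewy's extension theorem \cite{Bog91}, it extends locally to a holomorphic function in $\Omega$, smooth up to the boundary. Take $h$ to be the real part.
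\end{proof}

\begin{corollary}\label{k}
Let $\phi\in C^\infty(\overline\Omega)$ be strictly plurisubharmonic in $\Omega$. The laws $\PP_{k\phi}$, $k\in\mathbb N$, are pairwise equivalent if $n=1$ and pairwise singular if $n\geq2$.
\end{corollary}
\begin{proof}
The case $n=1$ is Corollary \ref{jets}(1). Let $n\geq2$ and suppose that $dd^c\phi$ is square integrable. Apply (\ref{blocks}) with $u=\phi$. We get $\eta_{TT}=0$ on $\partial\Omega$, and semipositivity then gives $\eta_{TN}=0$ there. So the pullback of $dd^c\phi$ to $\partial\Omega$ vanishes. By Stokes' theorem,
\[
\int_\Omega dd^c\phi\wedge(dd^c|z|^2)^{n-1}=\int_{\partial\Omega}dd^c\phi\wedge d^c|z|^2\wedge(dd^c|z|^2)^{n-2}=0,
\]
which is impossible. Now apply Theorem \ref{main}.
\end{proof}

When $n=2$, every smooth real function on $\partial\Omega$ is the boundary value of some $u$ as in Corollary \ref{jets}(2): extend it arbitrarily and add a suitable smooth multiple of $r$. This is the source of our last result. Recall that a DPP is unchanged if its kernel $\Pi(x,y)$ is transposed, or is replaced by a gauge transform $g(x)\Pi(x,y)g(y)^{-1}$.

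\begin{theorem}\label{notHS}
Let $\Omega$ be the unit ball of $\CC^2$, and let
\[
\phi=|z|^2+\tfrac12|z_2|^4,\qquad\psi=|z|^2+\tfrac12|z_1|^4.
\]
Then $\PP_\phi$ and $\PP_\psi$ are equivalent. However, for every measurable $g:\Omega\to\CC\setminus\{0\}$, and for $\Pi$ equal to $\Pi_\phi$ or its transpose, the kernel
\[
R(x,y)=g(x)\Pi(x,y)g(y)^{-1}-\Pi_\psi(x,y)
\]
is not in $L^2(\Omega\times\Omega)$.
\end{theorem}
\begin{proof}
Here $u=\frac12(|z_1|^4-|z_2|^4)$, and $\partial\overline\partial u(L,\overline L)=0$ for $L=(\overline z_2,-\overline z_1)$. So the laws are equivalent by Corollary \ref{jets}(2). For the second assertion we use products around cycles, which do not depend on $g$.

\emph{Step 1: the phase of the kernel.} Recall that $K_0(x,y)=2\pi^{-2}(1-\langle x,y\rangle)^{-3}$. Let $x,y$ be at bounded Bergman distance, with $1-|x|\asymp\epsilon^2$. Then $|x-y|\lesssim\epsilon$ and $|K_0(x,y)|\asymp\epsilon^{-6}$. We claim that for real $\varphi\in C^\infty(\overline\Omega)$,
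\begin{equation}\label{phase}
\Pi_\varphi(x,y)=K_0(x,y)\,e^{i\im\partial\varphi(y)\cdot(x-y)}\big(1+O(\epsilon^2)\big).
\end{equation}
Put $f(z)=\frac12\varphi(y)+\partial\varphi(y)\cdot(z-y)$ and $\tilde\varphi=\varphi-2\re f$. Then $\Pi_\varphi(x,y)=e^{i\im f(x)}\Pi_{\tilde\varphi}(x,y)$, and $|\tilde\varphi(z)|\lesssim|z-y|^2\lesssim|1-\langle z,x\rangle|$. By the reproducing property,
\[
K_{\tilde\varphi}(x,y)-K_0(x,y)=\int_\Omega K_0(x,z)\big(1-e^{-\tilde\varphi(z)}\big)K_{\tilde\varphi}(z,y)\,d\lambda(z).
\]
We have $\|K_{\tilde\varphi}(\cdot,y)\|_{L^2(\lambda)}\lesssim\epsilon^{-3}$, and $\int|1-\langle z,x\rangle|^{-4}d\lambda(z)\lesssim\epsilon^{-2}$ by \cite[Proposition 1.4.10]{Rud80}. By Cauchy--Schwarz the difference is $O(\epsilon^{-4})$. Since $\tilde\varphi(x)=O(\epsilon^2)$ and $\tilde\varphi(y)=0$, this proves (\ref{phase}).

\emph{Step 2: cycles.} Let $Q_j$, $j\in\mathbb Z/N$, be Bergman balls of a fixed radius on which $1-|x|\asymp\epsilon^2$, with consecutive balls at bounded distance. For $x_j\in Q_j$, put
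\[
W=\prod_j\frac{\Pi(x_j,x_{j+1})}{\Pi_\psi(x_j,x_{j+1})}=\prod_j(1+e_j),\qquad e_j=\frac{R(x_j,x_{j+1})}{\Pi_\psi(x_j,x_{j+1})}.
\]
Suppose that $|W-1|\geq c>0$ for all choices of the $x_j$. Then $\sum|e_j|\geq\log(1+c)$, so $\sum|e_j|^2\gtrsim1/N$. Average over the $x_j$, using $\lambda(Q_j)\asymp\epsilon^6$ and $|\Pi_\psi(x_j,x_{j+1})|\asymp\epsilon^{-6}$. This gives
\begin{equation}\label{cycle}
\sum_j\iint_{Q_j\times Q_{j+1}}|R|^2\,d\lambda\,d\lambda\gtrsim\frac1N.
\end{equation}

\emph{Step 3: the case $\Pi=\Pi_\phi$.} Consider the circles $\gamma_\tau(\theta)=2^{-1/2}(e^{i(\tau+\theta)},e^{i(\tau-\theta)})$ in $\partial\Omega$. Direct computation gives
\[
\langle\gamma_\tau(\theta),\gamma_{\tau'}(\theta')\rangle=e^{i(\tau-\tau')}\cos(\theta-\theta'),\qquad\int_{\gamma_\tau}\partial u=i\pi.
\]
Let $N$ be large and $\epsilon=1/N$. For $j\in\mathbb Z/N$ and $1\leq l\leq N^2$, put $a_{j,l}=(1-\epsilon^2)\gamma_{l\epsilon^2}(2\pi j\epsilon)$. The Bergman distance between two of these points $a,a'$ is an increasing function of $|1-\langle a,a'\rangle|/(1-|a|^2)$. By the formula above, this ratio is at least $1+c$ for distinct points, and is bounded for the pairs $a_{j,l},a_{j+1,l}$. So the Bergman balls $Q_{j,l}$ of a small fixed radius around these points are disjoint, and for each $l$ they form a cycle as in Step 2.

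Fix $l$ and points $x_j\in Q_{j,l}$. By (\ref{phase}),
\[
W=\big(1+O(\epsilon)\big)\exp\Big(i\im\sum_j\partial u(x_{j+1})\cdot(x_{j+1}-x_j)\Big).
\]
Each $x_j$ is within $O(\epsilon)$ of $\gamma_{l\epsilon^2}(2\pi j\epsilon)$. Summation by parts shows that replacing the $x_j$ by these points changes the sum by $O(N\epsilon^2)=O(\epsilon)$. What remains is a Riemann sum, equal to $i\pi+O(\epsilon)$. Hence $W=-1+O(\epsilon)$. Summing (\ref{cycle}) over the $N^2$ values of $l$ gives $\|R\|_{L^2}^2\gtrsim N$, and $N$ is arbitrarily large.

\emph{Step 4: the transpose.} The argument of $\Theta=K_0(x_1,x_2)K_0(x_2,x_3)K_0(x_3,x_1)$ is invariant under automorphisms of the ball. At the points $0$, $(\frac12,0)$, $(\frac i2,0)$, the number $\Theta$ is not real. Take small Bergman balls around these three points, and move them towards the boundary by automorphisms to obtain infinitely many disjoint triples. On each triple, (\ref{phase}) gives $W=(1+O(\epsilon))\overline\Theta/\Theta$, which stays away from $1$. By (\ref{cycle}) with $N=3$, each triple contributes a fixed positive amount to $\|R\|_{L^2}^2$.
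\end{proof}

\begin{thebibliography}{BQS21}

\bibitem[Bog91]{Bog91}
A. Boggess.
\newblock {\em CR manifolds and the tangential Cauchy--Riemann complex}.
\newblock CRC Press, 1991.

\bibitem[BS76]{BS76}
L. Boutet de Monvel and J. Sj\"ostrand.
\newblock Sur la singularit\'e des noyaux de Bergman et de Szeg\H{o}.
\newblock {\em Ast\'erisque}, 34--35:123--164, 1976.

\bibitem[Buf12]{Buf12}
A. I. Bufetov.
\newblock Multiplicative functionals of determinantal processes.
\newblock {\em Russian Mathematical Surveys}, 67(1):181--182, 2012.

\bibitem[Buf18]{Buf18}
A. I. Bufetov.
\newblock Quasi-symmetries of determinantal point processes.
\newblock {\em Annals of Probability}, 46(2):956--1003, 2018.

\bibitem[BFQ18]{BFQ18}
A. I. Bufetov, S. Fan, and Y. Qiu.
\newblock Equivalence of Palm measures for determinantal point processes governed by Bergman kernels.
\newblock {\em Probability Theory and Related Fields}, 172:31--69, 2018.

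\bibitem[BQ17]{BQ17}
A. I. Bufetov and Y. Qiu.
\newblock Determinantal point processes associated with Hilbert spaces of holomorphic functions.
\newblock {\em Communications in Mathematical Physics}, 351(1):1--44, 2017.

\bibitem[BQS21]{BQS21}
A. I. Bufetov, Y. Qiu, and A. Shamov.
\newblock Kernels of conditional determinantal measures and the Lyons--Peres completeness conjecture.
\newblock {\em Journal of the European Mathematical Society}, 23:1477--1519, 2021.

\bibitem[CG23]{CG23}
T. Claeys and G. Glesner.
\newblock Determinantal point processes conditioned on randomly incomplete configurations.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 59, 2023. arXiv:2112.10642.

\bibitem[DV03]{DV03}
D. J. Daley and D. Vere-Jones.
\newblock {\em An introduction to the theory of point processes}, volume I.
\newblock Springer, second edition, 2003.

\bibitem[Eng08]{Eng08}
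M. Engli\v{s}.
\newblock Toeplitz operators and weighted Bergman kernels.
\newblock {\em Journal of Functional Analysis}, 255(6):1419--1457, 2008.

\bibitem[Eum24]{Eum24}
K. Eum.
\newblock Limiting behavior of determinantal point processes associated with weighted Bergman kernels.
\newblock arXiv preprint, 2024.

\bibitem[Eum26]{Eum26}
K. Eum.
\newblock Large deviation principle for determinantal point processes on Stein manifolds.
\newblock arXiv:2610.17669, 2026.

\bibitem[Fef74]{Fef74}
C. Fefferman.
\newblock The Bergman kernel and biholomorphic mappings of pseudoconvex domains.
\newblock {\em Inventiones Mathematicae}, 26:1--65, 1974.

\bibitem[HS13]{HS13}
A. E. Holroyd and T. Soo.
\newblock Insertion and deletion tolerance of point processes.
\newblock {\em Electronic Journal of Probability}, 18, 2013.

\bibitem[Mac75]{Mac75}
O. Macchi.
\newblock The coincidence approach to stochastic point processes.
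\newblock {\em Advances in Applied Probability}, 7(1):83--122, 1975.

\bibitem[Ols11]{Ols11}
G. Olshanski.
\newblock The quasi-invariance property for the Gamma kernel determinantal measure.
\newblock {\em Advances in Mathematics}, 226:2305--2350, 2011.

\bibitem[Ols20]{Ols20}
G. Olshanski.
\newblock Determinantal point processes and fermion quasifree states.
\newblock {\em Communications in Mathematical Physics}, 378:507--555, 2020.

\bibitem[Ran86]{Ran86}
R. M. Range.
\newblock {\em Holomorphic functions and integral representations in several complex variables}.
\newblock Springer, 1986.

\bibitem[Rud80]{Rud80}
W. Rudin.
\newblock {\em Function theory in the unit ball of $\CC^n$}.
\newblock Springer, 1980.

\bibitem[ST03]{ST03}
T. Shirai and Y. Takahashi.
\newblock Random point fields associated with certain Fredholm determinants I: fermion, Poisson and boson point processes.
\newblock {\em Journal of Functional Analysis}, 205(2):414--463, 2003.

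\bibitem[Sos00]{Sos00}
A. Soshnikov.
\newblock Determinantal random point fields.
\newblock {\em Russian Mathematical Surveys}, 55(5):923--975, 2000.

\end{thebibliography}

\end{document}
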